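\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zone}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Enc}{\operatorname{Enc}}

\title{Optimal Quantum-Classical Trade-offs for Exact Learning\\ Across Domain Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept class $\Cc\subseteq\zone^N$ that is exactly learnable with $q$ quantum membership queries is learnable with $O(q^3\log N)$ deterministic queries, and with $O(q^3\log N/\log q)$ randomized queries. Arunachalam, Gilani and Mande recently matched the first bound at $N=2^{\Theta(q)}$ and the second at $N=\Theta(q^{14})$. We let $q$ and $N$ vary independently. For all $q$ and $N$, we show that the largest possible deterministic complexity is
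\[
\Theta\bigl(q^3\log(1+N/q^3)\bigr),
\]
which includes an improvement of the simulation of Servedio and Gortler. For every fixed $\eps>0$, the largest possible randomized complexity is
\[
\Theta(N)\ \text{ if } N\le q^{3-\eps},
\qquad\qquad
\Theta\!\left(\frac{q^3\log N}{\log q}\right)\ \text{ if } N\ge q^{3+\eps}.
\]
In particular, $N^{1/3+\eps}$ quantum queries suffice for a class on which a randomized learner must read a constant fraction of the truth table. In the remaining window $N=q^{3\pm o(1)}$ we determine the randomized complexity up to a polylogarithmic factor, and we prove that both formulas fail at $N=q^3$.
\end{abstract}

\setcounter{tocdepth}{2}
{\footnotesize\tableofcontents}
\newpage

\section{Introduction}

In Angluin's model of exact learning with membership queries~\cite{Ang88}, a learner knows a \emph{concept class} $\Cc\subseteq\zone^N$ and has to name an unknown $c\in\Cc$ after reading few of its bits. A quantum learner may read bits in superposition. Let $\D(\Cc)$, $\R(\Cc)$ and $\Q(\Cc)$ be the numbers of queries needed by deterministic, randomized and quantum learners, where the last two may err with probability $1/3$. The quantum problem is also called oracle identification~\cite{Kot14}.

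Any comparison of these measures must involve the domain size $N$, because parities need $\log N$ classical queries and only one quantum query~\cite{BV97}. The question therefore has two parameters.
\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\emph{On a domain of size $N$, how many classical queries can $q$ quantum queries replace?}}}
\end{center}
Formally, for integers $q,N\ge2$ we study
\[
\D^*(q,N)=\max_{\Cc\subseteq\zone^N:\ \Q(\Cc)\le q}\D(\Cc),
\qquad
\R^*(q,N)=\max_{\Cc\subseteq\zone^N:\ \Q(\Cc)\le q}\R(\Cc).
\]
Both are at most $N$. Both are nondecreasing in each argument, since a class can be padded with zero coordinates. Two general simulations are known.

\begin{theorem}[Servedio and Gortler~\cite{SG04}; Arunachalam et al.~\cite{ACL21}]\label{thm:known-upper}
$\D^*(q,N)=O(q^3\log N)$ and $\R^*(q,N)=O(q^3\log N/\log q)$.
\end{theorem}

At{\i}c{\i} and Servedio~\cite{AS05} asked whether $O(q^2+q\log N)$ classical queries always suffice. Arunachalam, Gilani and Mande answered this negatively, with one family of classes for each simulation.

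\begin{theorem}[\cite{AGM26}]\label{thm:agm}
$\D^*(q,N)=\Omega(q^3\log N)$ along a sequence with $N=2^{\Theta(q)}$, and $\R^*(q,N)=\Omega(q^3)$ along a sequence with $N=\Theta(q^{14})$.
\end{theorem}

The second family matches Theorem~\ref{thm:known-upper} because $\log N/\log q$ is constant on it. It does not show whether this factor is needed when it grows together with $q$. It also does not show what happens on smaller domains: its lower bound is only $\Omega(N^{3/14})$, whereas Theorem~\ref{thm:known-upper} leaves room for a nearly cubic speedup over a learner that reads most of the input.

\paragraph{Main result.} We determine $\D^*$ everywhere, and $\R^*$ everywhere outside the window $N=q^{3\pm o(1)}$.

\begin{theorem}\label{thm:det}
For all $q,N\ge2$, we have $\D^*(q,N)=\Theta\bigl(q^3\log(1+N/q^3)\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:rand}
For every fixed $\eps>0$ and all $q,N\ge2$,
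\[
\R^*(q,N)=
\begin{cases}
\Theta_\eps(N)&\text{if }N\le q^{3-\eps},\\[1mm]
\Theta_\eps\bigl(q^3\log N/\log q\bigr)&\text{if }N\ge q^{3+\eps}.
\end{cases}
\]
\end{theorem}

Theorem~\ref{thm:rand} shows that the factor $\log N/\log q$ is needed however fast $N$ grows. It reduces the domain of a cubic separation from $q^{14}$ to $q^{3+\eps}$, and the exponent $3$ is optimal because $\R(\Cc)\le N$. It also gives classes with $\R(\Cc)=\Omega(N)$ and $\Q(\Cc)\le N^{1/3+\eps}$, and the exponent $1/3$ is optimal by Theorem~\ref{thm:known-upper}. Theorem~\ref{thm:det} shows that the Servedio--Gortler bound is tight precisely when $N\ge q^{3+\Omega(1)}$. For example, at $N=q^3\log q$ it lowers the bound from $O(q^3\log q)$ to $O(q^3\log\log q)$.

The classes in Theorem~\ref{thm:det} are explicit. Those in Theorem~\ref{thm:rand}, unlike the classes of~\cite{AGM26}, come from the probabilistic method.

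\subsection{Deterministic trade-off}

\subsubsection{High-level overview}
The lower bound is a simple variant of the construction in~\cite{AGM26}, which hides a bilinear form in one of $q^2$ blocks. We hide $q$ linear forms on $a$ variables instead, and promise that at least half of them are nonzero. The domain then has size $q^32^a$, with $a$ a free parameter.

The main work is the upper bound. The known simulations use the estimate $\log|\Cc|=O(q\log N)$ throughout the run of the learner. But queries are uninformative only when the surviving concepts are close to their majority string. We prove that $q$ quantum queries can distinguish only $\binom{q+w}{q}^{O(1)}$ strings in a Hamming ball of radius $w$, whatever the value of $N$.

\subsubsection{Quantum and classical bounds}
In the construction, quantum search followed by Bernstein--Vazirani takes $O(q)$ queries, while certifying the zero concept takes $q^3a/2$ queries. In the simulation, the most expensive phase is the one in which a query removes only a $1/q^2$ fraction of the candidates. The typical radius in that phase is $w=O(N/q^2)$. So only $O(q\log(2+N/q^3))$ bits remain to be learned, at a cost of $O(q^2)$ queries per bit.

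\subsection{Randomized trade-off}

\subsubsection{High-level overview}
We keep the two-part design of~\cite{AGM26}, which adapts the cheat sheets of Aaronson, Ben-David and Kothari~\cite{ABK16}. A \emph{block part} hides a short key behind many instances of unstructured search. A \emph{cheat-sheet part}, addressed by the key, describes the whole concept. Both parts of their construction are too large for us, and we make three changes.
\begin{enumerate}
\item \textbf{Hiding the key in little space.} The hidden line problem of~\cite{AGM26} is limited by the birthday bound. We replace it by a multilayer Forrelation problem.
\item \textbf{A ladder of cheat sheets.} A sheet with $q$ ones cannot escape $q^3$ random queries unless $N=\Omega(q^4)$, so we have to let the learner hit it. But a few hits would reveal a short key. We therefore use a sequence of geometrically growing sheets, scattered over the same coordinates. The contents of the earlier sheets determine the location of the next one. This location has much more entropy than the learner's hits can reveal.
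\item \textbf{Short descriptions.} A Forrelation instance may have too much entropy to fit on the sheets. We sample one instance for each possible content of the sheets, and make these samples part of the definition of the class.
\end{enumerate}

\subsubsection{Quantum and classical bounds}
The quantum learner recovers the key and then reads the sheets in order. For the lower bound, we show that a tree of depth $T$ rarely finds many ones. Such a tree can be pruned to a small size, and there are few enough pruned trees for a union bound. Level by level, this lets us replace each sheet, and finally the block part, by fresh randomness. On large domains the outcome is as follows. With $m\approx q\log N/\log q$ and $T=q^2m$, the learner finds $O(m)$ ones and thus gains $O(m\log q)$ bits. The sheets hold a constant factor more, namely $O(q\log N)$ bits, and $O_\eps(q)$ quantum queries read them.

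\subsection{Other results}

The window excluded from Theorem~\ref{thm:rand} does behave differently.

\begin{theorem}\label{thm:window}
For all $q,N\ge2$, we have $\R^*(q,N)=\Omega(\min\{N,q^3\}/\log^{19}q)$ and
\[
\R^*(q,N)=
\begin{cases}
O\bigl(N\log^2(2q^3/N)/\log q\bigr)&\text{if }N\le q^3,\\[1mm]
O\bigl(q^3\log(2N/q^3)/\log q\bigr)&\text{if }N\ge q^3.
\end{cases}
\]
\end{theorem}

So the randomized bound of Theorem~\ref{thm:known-upper} is also tight precisely when $N\ge q^{3+\Omega(1)}$. At $N=q^3$ we get $\D^*=\Theta(N)$ but $\R^*=O(N/\log N)$. Moreover, $\D(\Cc)=\Omega(N)$ is possible with $\Q(\Cc)=O(N^{1/3})$, whereas $\R(\Cc)=\Omega(N)$ forces $\Q(\Cc)\ge N^{1/3}2^{\Omega(\sqrt{\log N})}$. We do not determine $\R^*$ up to a constant factor inside the window.

\paragraph{Conventions.} Logarithms are in base $2$. Decision trees are deterministic and never repeat a query. Inner products of bit strings are over $\F_2$.

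\section{Optimal quantum-randomized trade-off}

\subsection{Warm up: hiding a key}

We begin with the problem that replaces the hidden line.

\begin{lemma}\label{lem:key}
There is a constant $\theta_0\in(0,1/2]$ with the following property. Let $m$ be a sufficiently large integer, let $m^{-1/2}\le\theta\le\theta_0$, and put $k=\lceil24\log m/\log(1/\theta)\rceil$. Then there are a set $\mathcal S$ of at least $m^{100}$ keys, a length $\ell=O(m/\theta)$, and distributions $\nu$ and $(\nu_s)_{s\in\mathcal S}$ on $\zone^\ell$ such that:
\begin{enumerate}
\item[(a)] one quantum algorithm with $O(k^6)$ queries outputs $s$ with probability at least $0.99$ on input $y\sim\nu_s$, for every $s$;
\item[(b)] for every $s$, no decision tree of depth at most $m$ distinguishes $\nu_s$ from $\nu$ with advantage more than $0.01$.
\end{enumerate}
\end{lemma}

The problem is a form of the $k$-fold Forrelation of Aaronson and Ambainis~\cite{AA18}. Our distribution is that of Tal~\cite{Tal20}, with signs replaced by signed permutations. Bansal and Sinha~\cite{BS21} and Sherstov, Storozhenko and Wu~\cite{SSW23} proved nearly linear lower bounds for such problems, and Ye~\cite{Ye26} combined Forrelation with Bernstein--Vazirani to recover a logarithmically long address with a constant number of queries. We also need the case of constant $\theta$, so we give a direct proof. It uses Nelson's hypercontractivity theorem.

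\begin{fact}[{\cite{Nel73}; see \cite[Chapter~5]{Jan97}}]\label{fact:nelson}
Let $\xi,\zeta$ be jointly Gaussian vectors, each of them standard, whose cross-covariance matrix has operator norm at most $\rho$. If $1<p\le p'<\infty$ and $\rho^2(p'-1)\le p-1$, then $\|\E[f(\zeta)\mid\xi]\|_{p'}\le\|f(\zeta)\|_p$ for every $f\in L^p$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $d=10^{12}k^4$, let $G$ be the group of $d\times d$ signed permutation matrices, and let $b=\lceil\log|G|\rceil=O(k^5)$. Let $n$ be the least power of two with $bk\theta n\ge4m$. Since $k=O(\log m)$, for large $m$ we have
\[
bk\theta n<8m,\qquad \theta n\ge1,\qquad \sqrt m\le n\le m^2.
\]
Identify $[n]$ with $\zone^{\log n}$. Split the coordinates of $\mathbb R^{nd}$ into $n$ groups of size $d$, and view elements of $G^n$ as block-diagonal matrices.

\paragraph{The matrix.}
We fix an orthogonal $nd\times nd$ matrix $U$ such that
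\begin{equation}\label{eq:U}
\|U_{S',S}\|\le\theta^{1/3}\qquad\text{for all }S,S'\subseteq[n]\text{ of size at most }\theta n,
\end{equation}
where $U_{S',S}$ is the submatrix on the corresponding groups. To see that $U$ exists, take for each set of $\lfloor\theta n\rfloor$ groups a $1/4$-net, of size at most $9^{\theta nd}$, of the unit vectors supported there. It suffices to have $\langle v',Uv\rangle\le\theta^{1/3}/2$ for all pairs of net points, and there are at most $(9e/\theta)^{2\theta nd}$ pairs. For Haar-random $U$, each pair fails with probability at most $\exp(-\theta^{2/3}nd/8)$, by the standard bound on spherical caps. A union bound applies if $\theta_0$ is small enough.

\paragraph{The distribution.}
Almost every $x\in\mathbb R^d$ can be written uniquely as $x=g(x)x^\downarrow$, where $g(x)\in G$ and $x^\downarrow$ has positive decreasing entries. Applying this to each group gives $z=g(z)z^\downarrow$ for $z\in\mathbb R^{nd}$. If $z$ is standard Gaussian, then $g(z)$ is uniform on $G^n$.

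Given $s\in\zone^{\log n}$, take independent standard Gaussians $z^1,\dots,z^k\in\mathbb R^{nd}$ and put
\[
\alpha^j=g(z^j),\quad \beta^j=g(Uz^j)\quad(1\le j\le k),\qquad
\beta^0=I,\qquad \alpha^{k+1}=\bigl((-1)^{\langle i,s\rangle}I_d\bigr)_{i\in[n]}.
\]
The instance consists of the tables $P^j=\alpha^{j+1}(\beta^j)^{-1}\in G^n$ for $0\le j\le k$. For now, a query returns one entry of one table. We call such an entry a \emph{symbol}.

\paragraph{Quantum upper bound.}
Let $x,x'$ be independent standard Gaussians in $\mathbb R^d$, let $\bar x=\E x^\downarrow$, and let $n_x(t)=|\{i:x_i^2>t\}|$. The variable $n_x(t)$ is binomial, with variance at most $de^{-t/2}$. Since $x^\downarrow$ and $x'^\downarrow$ are nonnegative and sorted,
\begin{align*}
2\,\E\|x^\downarrow-\bar x\|^2=\E\|x^\downarrow-x'^\downarrow\|^2
&\le\E\sum_i\bigl|(x_i^\downarrow)^2-(x_i'^\downarrow)^2\bigr|\\
&=\int_0^\infty\E|n_x(t)-n_{x'}(t)|\,dt\le\int_0^\infty\sqrt{2d}\,e^{-t/4}\,dt\le6\sqrt d.
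\end{align*}
In particular $\|\bar x\|^2\ge d-3\sqrt d\ge d/2$. Let $\bar z=(\bar x,\dots,\bar x)\in\mathbb R^{nd}$ and $\phi=\bar z/\|\bar z\|$.

The orthogonal matrix $W_j=(\beta^j)^{-1}U\alpha^j$ maps $(z^j)^\downarrow$ to $(Uz^j)^\downarrow$. Therefore
\[
\|W_j\bar z-\bar z\|\le\|\bar z-(z^j)^\downarrow\|+\|(Uz^j)^\downarrow-\bar z\|,
\]
which gives $\E\|W_j\phi-\phi\|^2\le12n\sqrt d/(nd/2)=24/\sqrt d$. By the triangle inequality,
\[
\E\|W_k\cdots W_1\phi-\phi\|^2\le24k^2/\sqrt d=24\cdot10^{-6}.
\]
Each $P^j$ can be applied to $\mathbb C^n\otimes\mathbb C^d$ with two symbol queries, one to read the symbol and one to erase it. The algorithm prepares
\[
P^kUP^{k-1}\cdots UP^0\phi=\alpha^{k+1}W_k\cdots W_1\phi
\]
and measures the first register in the Hadamard basis. On the state $\alpha^{k+1}\phi$ the outcome would be $s$ with certainty. So the algorithm errs with probability at most $24\cdot10^{-6}$.

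\paragraph{Randomized lower bound.}
Consider a tree making at most $k\theta n/4$ symbol queries. A leaf is an event $L$ of the form ``$P^j_{S_j}=y^j$ for $0\le j\le k$'', where $S_j\subseteq[n]$ and $y^j\in G^{S_j}$ are fixed. For $j\in[k]$, put $\rho_j=\theta^{1/3}$ if $|S_{j-1}|,|S_j|\le\theta n$, and $\rho_j=1$ otherwise. At most $k/4$ of the sets are larger than $\theta n$, so
\[
\rho:=\rho_1\cdots\rho_k\le\theta^{k/6}\le m^{-4}.
\]
Define functions $f_j$ on $G^{S_j}$ by
\[
f_k(h)=\one\bigl[y^kh=\alpha^{k+1}_{S_k}\bigr],\qquad
f_{j-1}(h)=\E\bigl[f_j(\beta^j_{S_j})\bigm|\alpha^j_{S_{j-1}}=y^{j-1}h\bigr].
\]
The pairs $(\alpha^j,\beta^j)$ are independent for $j\in[k]$, and each $\alpha^j$ is uniform. Backward induction on $j$ therefore gives
\[
\Pr\bigl[P^i_{S_i}=y^i\text{ for all }i\ge j\bigm|\beta^j_{S_j}=h\bigr]=f_j(h)\prod_{j\le i<k}|G|^{-|S_i|}.
\]
In particular $\Pr[L]=f_0(I)\prod_{i<k}|G|^{-|S_i|}$.

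Set $p_k=1+\rho$ and $p_{j-1}-1=(p_j-1)/\rho_j^2$, so that $p_0=1+1/\rho$. The variables $\alpha^j_{S_{j-1}}$ and $\beta^j_{S_j}$ are functions of $z^j_{S_{j-1}}$ and $(Uz^j)_{S_j}$, respectively. By~\eqref{eq:U}, these Gaussian vectors have cross-covariance of norm at most $\rho_j$. Fact~\ref{fact:nelson} and Jensen's inequality give $\|f_{j-1}\|_{p_{j-1}}\le\|f_j\|_{p_j}$, where the norms are taken under the uniform distributions. Since $f_k$ is the indicator of a point,
\[
f_0(I)\le|G|^{|S_0|/p_0}\|f_0\|_{p_0}\le|G|^{|S_0|/p_0-|S_k|/p_k}\le|G|^{2n\rho-|S_k|}.
\]
Thus every leaf is at most $|G|^{2n\rho}\le2^{2b/m^2}=1+o(1)$ times as likely as it is for uniformly random tables. So the two distributions on leaves have total variation distance $o(1)$, uniformly in $s$, in $\theta$ and in the tree.

\paragraph{From symbols to bits.}
We use the coset encoding of Ozarow and Wyner~\cite{OW84}. Fix $A\in\F_2^{b\times6b}$ in which every nonempty sum of rows has weight more than $b$. A random matrix fails this condition with probability at most $2^be^{-4b/3}<1$. Write each symbol as a string $\sigma\in\F_2^b$, and replace it by an independent uniformly random solution $x$ of $Ax=\sigma$.

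Any $b$ bits of $x$ are uniform, whatever $\sigma$ is, because all their nonempty parities are unbiased. A simulator can thus answer the first $b$ queries to $x$ by coin flips. At the next query to $x$ it reads $\sigma$ and samples the remaining bits conditionally. In this way $m$ bit queries are simulated by at most $m/b\le k\theta n/4$ symbol queries. Conversely, a quantum symbol query costs $O(b)$ bit queries.

Finally, concatenate $200$ independent instances, each with its own key. This gives $n^{200}\ge m^{100}$ keys and length $\ell=1200b(k+1)n=O(m/\theta)$. The quantum algorithm makes $O(kb)=O(k^6)$ queries and errs with probability less than $0.01$. Let $\nu$ be the encoding of uniformly random tables. Replacing the instances one at a time proves~(b).
\end{proof}

\subsection{The concept class}

Both cases of Theorem~\ref{thm:rand} follow from one construction.

\begin{theorem}\label{thm:general}
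There is a constant $\kappa\in(0,1)$ with the following property. Let $N,T,a$ be positive integers, let $m\ge1/\kappa$ be a power of two, let $w\in\{1,2^{a-1}\}$, and let $\theta,k$ be as in Lemma~\ref{lem:key}. Put
\[
J=\left\lceil\frac{\log m}{\log(2w)}\right\rceil,\qquad r=J+\frac{m\log(T/m)}a,
\]
and assume that
\begin{align*}
&\textup{(C1)}\ \ \max\{2m,\ln(N+1)\}\le T\le m^4, &&\textup{(C2)}\ \ T\le\kappa\theta N,\\
&\textup{(C3)}\ \ Tw^2\log N\le\kappa aN, &&\textup{(C4)}\ \ r^22^aw\le\kappa N.
\end{align*}
Then there is a class $\Cc\subseteq\zone^N$ with
\[
\R(\Cc)>T\qquad\text{and}\qquad\Q(\Cc)=O\bigl(k^6\sqrt{T/m}+r2^a/w\bigr).
\]
\end{theorem}

Fix such parameters. We take $\kappa$ small enough for all the estimates below. Note that $T\le N$ and $a\le\log N$.

\paragraph{The code.}
For $\sigma\in\zone^a$ define a word $\Enc(\sigma)$ indexed by $t\in\zone^a$. If $w=1$, use the unary code $\Enc(\sigma)_t=\one[t=\sigma]$. Otherwise use the Hadamard code $\Enc(\sigma)_t=\langle\sigma,t\rangle$. In both cases the word has weight at most $w$. It can be decoded exactly with at most $2^a/w$ quantum queries, by reading it in full or by Bernstein--Vazirani.

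\paragraph{The levels.}
Let $K_0=1$ and $K_j=\min\{2(2w)^{j-1},2m\}$ for $1\le j\le J+1$. These are powers of two, and
\[
2K_{j-1}\le K_j\le2wK_{j-1},\qquad K_J\le m,\qquad K_{J+1}=2m.
\]
Write $\Gamma(K)=(eT/K)^K$. For $1\le K\le T$ we have $\Gamma(K)\ge\sum_{i\le K}\binom Ti\ge T$. For $j\in[J]$ let $r_j=\lceil4\log\Gamma(K_{j+1})/a\rceil$. Since $K_{j+1}\ge4$ and the $K_j$ grow geometrically,
\begin{equation}\label{eq:rj}
r_j\le\frac{10wK_j\log N}a,\qquad
\sum_{j=1}^Jr_j\le J+\frac4a\sum_{i\ge0}\frac{2m}{2^i}\Bigl(i+\log\frac{eT}{2m}\Bigr)=O(r).
\end{equation}
Define a forest with levels $V_0=\mathcal S$ and $V_j=V_{j-1}\times(\zone^a)^{r_j}$ for $j\in[J]$, where $(h,\sigma)$ is a child of $h$. Then
\begin{equation}\label{eq:Vj}
|V_j|\ge\Gamma(K_{j+1})^4\qquad(0\le j\le J).
\end{equation}
For $j\ge1$ this follows from the choice of $r_j$. For $j=0$ it follows from $(eT/2)^8\le m^{100}$.

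\begin{defi}\label{def:class}
Let $M=\lfloor N/2\rfloor$ and $B=\lceil6T/m\rceil$. All of the following random choices are independent. We call their collection the \emph{layout}.

\smallskip\noindent\textbf{Cheat-sheet part.} For each $j\in[J]$ and $h\in V_{j-1}$, choose a uniformly random injection $\iota_h:[r_j]\times\zone^a\to[M]$. The \emph{sheet} $Y_{h,\sigma}\in\zone^M$ of the child $(h,\sigma)$ has the bit $\Enc(\sigma_i)_t$ at position $\iota_h(i,t)$, and is zero outside the image of $\iota_h$. Put
\[
X_s=0^M\quad(s\in V_0),\qquad X_{h,\sigma}=X_h\vee Y_{h,\sigma},
\]
where $\vee$ is the coordinatewise OR.

\smallskip\noindent\textbf{Block part.} For each $v\in V_J$, with root $s(v)$, choose $y\sim\nu_{s(v)}$ and uniformly random \emph{marked addresses} $\pi_1,\dots,\pi_\ell\in[B]$. Put $Z_v(i,t)=y_i\cdot\one[t=\pi_i]$ for $(i,t)\in[\ell]\times[B]$.

\smallskip\noindent\textbf{Concepts.} For $v\in V_J$, let $c_v$ be the string $(X_v,Z_v)$, padded with zeros to length $N$.
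\end{defi}

The injections exist by~\eqref{eq:rj} and (C4). The block part fits because $\ell B=O(T/\theta)$, which is at most $N/2$ by (C2). The layout will be fixed and known to all learners. The class will consist of those $c_v$ on which the quantum learner succeeds.

\subsubsection{Useful facts}

The lower bound rests on the following notion.

\begin{defi}
A random string $X$, or its distribution, is \emph{$(K,\eta)$-elusive} if every decision tree of depth at most $T$ reads $K$ or more ones of $X$ with probability at most $\eta$.
\end{defi}

\begin{fact}\label{fact:spread}
Suppose that every set of $K$ coordinates of $X$ is all ones with probability at most $p^K$. Then $X$ is $(K,(eTp/K)^K)$-elusive.
\end{fact}
\begin{proof}
At most $\binom TK$ answer sequences end in their $K$th one. Each of them occurs only if $K$ specific coordinates of $X$ are ones.
\end{proof}

\begin{fact}\label{fact:or}
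Let $X$ be $(K,\eta)$-elusive, and let $Y$ be $(K',\eta')$-elusive and independent of $X$. Then $X\vee Y$ is $(K+K',\eta+\eta')$-elusive.
\end{fact}
\begin{proof}
Once $Y$ is fixed, a tree on $X\vee Y$ becomes a tree on $X$ that queries the same coordinates. So these coordinates contain $K$ ones of $X$ with probability at most $\eta$. The same argument applies to $Y$.
\end{proof}

\begin{fact}\label{fact:sample}
Let $1\le K\le T$ and $|V|\ge\Gamma(K)^4$. Let $(\mu_h)_{h\in V}$ be independent random probability distributions on strings of a common length at most $N$, and let $\mu$ be their average. If the distribution $\E\mu$ is $(K,\eta)$-elusive, then $\mu$ is $(K,\eta+1/T)$-elusive with probability at least $1-e^{-T}$.
\end{fact}
\begin{proof}
Write $\Gamma=\Gamma(K)$. We may restrict attention to trees that stop at their $K$th one. Such a tree assigns a coordinate, or the instruction to stop, to each answer sequence of length less than $T$ with fewer than $K$ ones. There are $\sum_{i=1}^K\binom Ti\le\Gamma$ such sequences. By (C1), there are thus at most $(N+1)^\Gamma\le e^{\Gamma^2}$ trees.

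For a fixed tree, the probability under $\mu$ of reading $K$ ones is an average of $|V|$ independent variables in $[0,1]$, and its mean is at most $\eta$. By Hoeffding's inequality it exceeds $\eta+1/T$ with probability at most $e^{-2|V|/T^2}\le e^{-2\Gamma^2}$. A union bound over the trees finishes the proof.
\end{proof}

\subsection{Quantum upper bound}

\begin{lemma}\label{lem:quantum}
There is a quantum algorithm, depending on the layout, that makes $O(k^6\sqrt{T/m}+r2^a/w)$ queries and has the following property. For each $v\in V_J$, on input $c_v$ it outputs $v$ with probability at least $0.98$, taken over the layout and the measurements.
\end{lemma}
\begin{proof}
A query to $y_i$ can be simulated exactly with $O(\sqrt B)$ queries to $Z_v$. Run exact search for a unique one~\cite{BHMT02} coherently in block $i$, query the resulting address into the target bit, and undo the search. If $y_i=1$, the address is $\pi_i$. If $y_i=0$, every address holds a zero. In both cases $y_i$ is added to the target and the workspace is restored. So Lemma~\ref{lem:key}(a) recovers $s(v)$ with probability at least $0.99$, using $O(k^6\sqrt{T/m})$ queries.

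Let $s(v)=h_0,h_1,\dots,h_J=v$ be the path to $v$. Knowing $h_{j-1}$, the algorithm decodes the $r_j$ words stored in the image of $\iota_{h_{j-1}}$ and takes the corresponding child. By~\eqref{eq:rj}, all levels together cost $O(r2^a/w)$ queries. Step $j$ returns $h_j$ unless another sheet on the path has a one in this image. The injections along the path are independent and uniform, so the probability of any such collision is at most
\[
\sum_{j\ne j'}\frac{r_j2^a\cdot r_{j'}w}M=O\!\left(\frac{r^22^aw}N\right).
\]
By (C4), this is at most $0.01$.
\end{proof}

\subsection{Randomized lower bound}

We add the sheets one at a time, and then add the block part.

\subsubsection{The cheat sheets}

\begin{lemma}\label{lem:sheets}
With probability at least $1-Je^{-T}$ over the injections, the string $X_v$ for uniform $v\in V_J$ is $(m,0.006)$-elusive.
\end{lemma}
\begin{proof}
Let $\eta_j=\sum_{i=1}^j(200^{-K_i/2}+1/T)$. We show by induction that, with probability at least $1-je^{-T}$, the string $X_h$ for uniform $h\in V_j$ is $(K_j,\eta_j)$-elusive. For $j=0$ the string is zero.

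For $j\ge1$, fix the injections of the nodes in $V_0,\dots,V_{j-2}$ so that the claim holds at level $j-1$. For $h\in V_{j-1}$, let $\mu_h$ be the distribution of $X_{h,\sigma}$ for uniform $\sigma$. It now depends only on $\iota_h$, so the $\mu_h$ are independent. Their average $\mu$ is the distribution at level $j$.

The distribution of $\iota_h$ is the same for all $h$. Hence $\E\mu$ is the distribution of $X_h\vee Y$, where $h\in V_{j-1}$ is uniform and $Y$ is an \emph{independent} sheet with a fresh injection. Given its size, which is at most $r_jw$, the support of $Y$ is a uniformly random subset of $[M]$. So Fact~\ref{fact:spread} applies with $p=r_jw/M$ and $K=K_j/2$. By~\eqref{eq:rj} and (C3),
\[
\frac{eTp}K\le\frac{20e\,Tw^2\log N}{aM}\le\frac1{200}.
\]
Since $K_{j-1}+K_j/2\le K_j$, Fact~\ref{fact:or} shows that $\E\mu$ is $(K_j,\eta_{j-1}+200^{-K_j/2})$-elusive. Fact~\ref{fact:sample} applies by~\eqref{eq:Vj} and completes the induction.

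Finally, $K_J\le m$ and $\eta_J\le1/199+(\log m)/(2m)\le0.006$.
\end{proof}

\subsubsection{The blocks}

\begin{lemma}\label{lem:blocks}
With probability at least $1-(J+1)e^{-T}$ over the layout, the string $c_v$ for uniform $v\in V_J$ is $(2m,0.02)$-elusive.
\end{lemma}
\begin{proof}
Fix injections for which the conclusion of Lemma~\ref{lem:sheets} holds. Let $\mu_v$ be the point mass at $c_v$. These distributions are independent. If $\mu$ is their average, then $\E\mu$ is the distribution of $(X_v,Z)$, where $v$ is uniform and $Z$ is built from fresh samples $y\sim\nu_{s(v)}$ and $\pi$.

Run a tree of depth at most $T$ on $(X_v,Z)$. Let $A$ be the event that it queries at least $m$ ones of $X_v$ or at least $m$ marked addresses. If it reads $2m$ ones, then $A$ occurs. For fixed $v$ and $\pi$, the event $A$ is decided by a tree of depth at most $m$ on $y$: read $y_i$ only when $(i,\pi_i)$ is queried, and stop as soon as $A$ occurs. By Lemma~\ref{lem:key}(b), drawing $y$ from $\nu$ instead changes $\Pr[A]$ by at most $0.01$.

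After this change, $v$, $y$ and $\pi$ are independent. For fixed $y$ and $\pi$, the tree finds $m$ ones of $X_v$ with probability at most $0.006$. For fixed $v$ and $y$, it is a tree on the indicator string of the marked addresses. By Fact~\ref{fact:spread} with $p=1/B$, it finds $m$ of them with probability at most $(eT/(mB))^m\le2^{-m}$.

Thus $\E\mu$ is $(2m,0.016+2^{-m})$-elusive. Now apply Fact~\ref{fact:sample}, using~\eqref{eq:Vj} with $j=J$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:quantum} and Markov's inequality, with probability at least $1/2$ over the layout the quantum algorithm has error at most $0.04$ on average over $v\in V_J$. Since $(J+1)e^{-T}<1/2$, we can fix such a layout that also satisfies the conclusion of Lemma~\ref{lem:blocks}.

Call $v$ \emph{good} if the algorithm outputs $v$ on input $c_v$ with probability at least $2/3$. Let $\Cc=\{c_v:v\text{ is good}\}$. This class has the claimed quantum complexity. At least $0.88|V_J|$ nodes are good, and distinct good nodes necessarily have distinct concepts.

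We finish by counting leaves, as in~\cite[Section~2.1]{AGM26}. A tree of depth at most $T$ has at most $\Gamma(2m)\le|V_J|^{1/4}\le0.01|V_J|$ leaves with fewer than $2m$ ones on their paths. Each of them identifies at most one concept. The other leaves are reached by $c_v$ for at most $0.02|V_J|$ nodes $v$. So the tree identifies a uniformly random concept of $\Cc$ with probability at most $0.03/0.88$. Averaging over the coins of a randomized learner gives $\R(\Cc)>T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
The upper bounds are $\R(\Cc)\le N$ and Theorem~\ref{thm:known-upper}. For the lower bounds we may assume $\eps\le1$.

\paragraph{Large domains.}
Let $\delta=\eps/20$. Let $u$ be an integer that is large in terms of $\eps$, and suppose $N\ge u^{3+\eps}$. Let $m$ be the least power of two that is at least $u\log N/\log u$, and choose
\[
T=u^2m,\qquad \theta=m^{-\delta},\qquad a=\lceil\delta\log N\rceil,\qquad w=2^{a-1}.
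\]
Since $m\ge u$ and $m\ge\log N$, condition (C1) holds and $\theta$ is in the allowed range. From $u^3\le N^{1-5\delta}$ we get $T\le2u^3\log N\le N^{1-4\delta}$. Together with $\theta\ge N^{-\delta}$ and $w\le N^\delta$, this gives (C2) and (C3). Next, $J\le\lceil1/\delta\rceil$ and $\log(T/m)=2\log u$, so $r=O(u/\delta)$. Hence $r^22^aw=O_\eps(N^{2/3+2\delta})$, which gives (C4). Finally, $k=\lceil24/\delta\rceil$. Theorem~\ref{thm:general} yields a class with
\[
\Q(\Cc)\le C_\eps u,\qquad \R(\Cc)>u^3\log N/\log u,
\]
where $C_\eps\ge1$ depends only on $\eps$.

Given $N\ge q^{3+\eps}$, apply this with $u=\lfloor q/C_\eps\rfloor$. If this $u$ is too small, then $q=O_\eps(1)$. In that case the parities on $\lfloor\log N\rfloor$ variables give the required bound $\Omega(\log N)$.

\paragraph{Small domains.}
Let $N$ be large and let $1\le a\le(\log N)/10$. Let $m$ be the least power of two that is at least $N^{1/3}$, and choose
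\[
T=\lfloor\kappa\theta_0aN/\log N\rfloor,\qquad \theta=\theta_0,\qquad w=1.
\]
Conditions (C1)--(C3) are immediate. Condition (C4) holds because $r=O(N^{1/3}\log N)$ and $2^a\le N^{1/10}$. As $k=O(\log N)$, we obtain a class with
\begin{equation}\label{eq:small}
\Q(\Cc)=O\bigl(2^aN^{1/3}\log^6N\bigr),\qquad \R(\Cc)=\Omega(aN/\log N).
\end{equation}
If $N\le q^{3-\eps}$, then $q\ge N^{1/3+\eps/9}$. Take $a=\lfloor(\eps\log N)/10\rfloor$. When $N$ is large in terms of $\eps$, this gives $\Q(\Cc)\le q$ and $\R(\Cc)=\Omega(\eps N)$. For $N=O_\eps(1)$, the bound $\R^*(q,N)\ge1$ suffices.
\end{proof}

\section{Optimal quantum-deterministic trade-off}

We first adapt the class of~\cite[Section~3]{AGM26} to every domain size, and then prove the matching simulation.

\subsection{The concept class}

\begin{defi}\label{def:det}
Let $u,a\ge1$. The class $\mathcal B_{u,a}$ has domain $[u^2]\times[u]\times\F_2^a$. It consists of the zero concept and the concepts
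\[
c_{b,A}(b',i,x)=\one[b'=b]\cdot\langle A_i,x\rangle,
\]
where $b\in[u^2]$ and at least half of the vectors $A_1,\dots,A_u\in\F_2^a$ are nonzero.
\end{defi}

\subsection{Quantum upper bound}\label{sec:detq}

A nonzero concept equals one on at least a $1/(4u^2)$ fraction of the domain. Quantum search~\cite{BHMT02} finds such a point, and hence $b$, with $O(u)$ queries and probability at least $2/3$. If it finds none, we output the zero concept. Once $b$ is known, each $A_i$ costs one Bernstein--Vazirani query. Thus $\Q(\mathcal B_{u,a})\le C_0u$ for an absolute constant $C_0\ge1$.

\subsection{Deterministic lower bound}\label{sec:detl}

Suppose a tree makes fewer than $u^3a/2$ queries on the zero concept. Then some block $b$ receives fewer than $ua/2$ queries. So more than half of the rows $i$ of this block receive fewer than $a$ queries. In each of these rows, choose $A_i\ne0$ orthogonal to all the queried points, and put $A_i=0$ in the other rows. Then $c_{b,A}$ lies in the class and reaches the same leaf as the zero concept. Hence $\D(\mathcal B_{u,a})\ge u^3a/2$.

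\subsection{Deterministic upper bound}\label{sec:sim}

In this subsection $\Cc\subseteq\zone^N$ is any class with $\Q(\Cc)\le q$. For $w>0$ define
\[
\Lambda(w)=q\log(1+w/q)+w\log(1+q/w),
\]
and put $\Lambda(0)=0$. Since $\Lambda'(w)=\log(1+q/w)$, this function is increasing and concave. By symmetry it also increases with $q$. Moreover,
\begin{equation}\label{eq:Lambda}
\Lambda(w)\le q\log\bigl(e(1+w/q)\bigr),\qquad \Lambda(w)\le w\log\bigl(e(1+q/w)\bigr).
\end{equation}

Farhi, Goldstone, Gutmann and Sipser~\cite{FGGS99} proved that $|\Cc|\le\frac32\sum_{i\le q}\binom Ni$. The next lemma replaces the length $N$ by a radius.

\begin{lemma}\label{lem:ball}
For every integer $w\ge0$, a Hamming ball of radius $w$ contains at most $2^{O(\Lambda(w))}$ concepts of $\Cc$.
\end{lemma}
\begin{proof}
We may assume that $w\ge1$ and, after flipping coordinates, that the ball is centered at zero. Put $t=\min\{q,w\}$. For every $x\in\zone^N$, the final state of the learner is a unit vector of the form
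\[
\psi(x)=\sum_{|S|\le q}v_S\prod_{i\in S}x_i,
\]
where the vectors $v_S$ do not depend on $x$~\cite{BBC01}. Expanding around $(p,\dots,p)$ gives
\[
\psi(x)=\sum_{|S|\le q}v_S(p)\prod_{i\in S}(x_i-p),\qquad v_S(p)=\sum_{S'\supseteq S}p^{|S'|-|S|}v_{S'}.
\]
Averaging $\|\psi(x)\|^2=1$ over independent bits of mean $p$ gives $\sum_S(p(1-p))^{|S|}\|v_S(p)\|^2=1$.

Let $p_0=(t/(2q))^2\le1/4$ and $F(p)=\sum_{|S|\le t}\|v_S(p)\|^2$. Then $F$ is a real polynomial of degree at most $2q$, and $0\le F\le(2/p_0)^t$ on $[p_0,1-p_0]$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $2q$ that is bounded by $1$ on $[-1,1]$ is bounded by $(\xi+\sqrt{\xi^2-1})^{2q}$ at $\pm\xi$, for $\xi\ge1$. After rescaling the interval, the point $p=0$ corresponds to $\xi=1/(1-2p_0)$, and
\[
\xi+\sqrt{\xi^2-1}\le\frac{1+2\sqrt{p_0}}{1-2p_0}\le e^{4\sqrt{p_0}}=e^{2t/q}.
\]
Consequently
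\[
\sum_{|S|\le t}\|v_S\|^2=F(0)\le(8e^4q^2/t^2)^t.
\]

Let $(\Pi_c)$ be the projectors of the final measurement. If $c$ is in the ball, then $\psi(c)$ is a sum of at most $(ew/t)^t$ of the vectors $v_S$, all with $|S|\le t$. By Cauchy--Schwarz,
\[
\frac23\le\|\Pi_c\psi(c)\|^2\le(ew/t)^t\sum_{|S|\le t}\|\Pi_cv_S\|^2.
\]
Summing over $c$ shows that the ball contains at most $\frac32(8e^5q^2w/t^3)^t$ concepts. With $L=\max\{q,w\}/t$, we have $q^2w/t^3\le L^2$ and $\Lambda(w)\ge t\log(1+L)$. The lemma follows.
\end{proof}

For a random concept $X\in\Cc$, let $\gamma(X)=\max_i\min\{\Pr[X_i=0],\Pr[X_i=1]\}$, and let $H(X)$ be its Shannon entropy.

\begin{lemma}\label{lem:entropy}
Every random concept $X\in\Cc$ satisfies $H(X)=O\bigl(\Lambda(\gamma(X)N)\bigr)$.
\end{lemma}
\begin{proof}
Let $W$ be the distance from $X$ to its coordinatewise majority string, so that $\bar w:=\E W\le\gamma(X)N$. Lemma~\ref{lem:ball} and concavity give $H(X\mid W)=O(\E\Lambda(W))=O(\Lambda(\bar w))$. Among distributions on the nonnegative integers with a given mean, the geometric one has the largest entropy. Hence $H(W)\le\log(1+\bar w)+\bar w\log(1+1/\bar w)\le\Lambda(\bar w)$. Add the two bounds.
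\end{proof}

We also need the splitting bound that underlies the earlier simulations~\cite{SG04,ACL21}. We recall its proof from~\cite[Section~4.2]{AGM26}.

\begin{fact}\label{fact:split}
There is a constant $\kappa_1\in(0,1]$ such that $\gamma(X)\ge\kappa_1/q^2$ whenever $X\in\Cc$ takes no value with probability more than $5/6$.
\end{fact}
\begin{proof}
Let $\mu$ be the distribution of $X$. The matrix with zero diagonal and off-diagonal entries $\sqrt{\mu(c)\mu(c')}$ has norm at least $1-\sum_c\mu(c)^2\ge1/6$. Keeping only the entries with $c_i\ne c_i'$ leaves a matrix of norm $\sqrt{\Pr[X_i=0]\Pr[X_i=1]}\le\sqrt{\gamma(X)}$. The adversary bound gives $q=\Omega(1/\sqrt{\gamma(X)})$.
\end{proof}

Given a prior on $\Cc$, consider the usual \emph{greedy tree}. At a node $v$, let $X^{(v)}$ be the concept conditioned on reaching $v$. If some value has probability more than $5/6$, the tree outputs it. Otherwise it queries a coordinate attaining $\gamma(X^{(v)})$. We say that this query has \emph{type $j$} if $2^{-j-1}<\gamma(X^{(v)})\le2^{-j}$. By Fact~\ref{fact:split}, every type lies between $1$ and $j^*:=\lceil\log(q^2/\kappa_1)\rceil$. Put
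\[
A_j=2^j\Lambda(N/2^j).
\]
Since $2^{j^*}\ge q^2$, the first inequality in~\eqref{eq:Lambda} gives
\begin{equation}\label{eq:Aj}
A_j=O\Bigl(2^jq\bigl(j^*-j+\log(2+N/q^3)\bigr)\Bigr)\qquad(1\le j\le j^*).
\end{equation}

\begin{theorem}\label{thm:detsim}
If $\Cc\subseteq\zone^N$ and $\Q(\Cc)\le q$, then $\D(\Cc)=O\bigl(q^3\log(2+N/q^3)\bigr)$.
\end{theorem}
\begin{proof}
Use the greedy tree for the uniform prior. Each $X^{(v)}$ is uniform on the set $V$ of surviving concepts, so the tree stops only when $|V|=1$ and is always correct. Fix a path. At its first query of type $j$, Lemma~\ref{lem:entropy} gives $\log|V|=O(\Lambda(N/2^j))$. Every query of type $j$ lowers $\log|V|$ by at least $2^{-j-1}$, and no query raises it. So the path contains $O(A_j)$ queries of type $j$. Now sum~\eqref{eq:Aj} over $j\le j^*$, using $2^{j^*}=O(q^2)$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
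For $N\le q^3$ the claimed quantity is $\Theta(N)$, so the upper bound is trivial. For $N\ge q^3$ it follows from Theorem~\ref{thm:detsim}.

For the lower bound, parities suffice if $q<C_0$. Otherwise let
\[
u=\min\bigl\{\lfloor q/C_0\rfloor,\lfloor(N/2)^{1/3}\rfloor\bigr\},\qquad a=\lfloor\log(N/u^3)\rfloor\ge1.
\]
The domain of $\mathcal B_{u,a}$ has size $u^32^a\le N$, so Sections~\ref{sec:detq} and~\ref{sec:detl} give $\D^*(q,N)\ge u^3a/2$. If the minimum is attained by its first term, this is $\Omega(q^3\log(1+N/q^3))$. Otherwise it is $\Omega(N)$, which suffices because $q^3\log(1+N/q^3)=O(N)$.
\end{proof}

\section{Further results}

\subsection{Randomized learning near \texorpdfstring{$N=q^3$}{the threshold}}

Arunachalam et al.~\cite{ACL21} observed that a query with minority probability $p$ yields about $p\log(1/p)$ bits on average. We combine this observation with Lemma~\ref{lem:entropy}, keeping the notation of Section~\ref{sec:sim}.

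\begin{lemma}\label{lem:randsim}
If $\Q(\Cc)\le q$, then $\R(\Cc)=O\bigl(\sum_{j=1}^{j^*}A_j/j\bigr)$.
\end{lemma}
\begin{proof}
Fix a prior. Its greedy tree errs with probability at most $1/6$. Let $v$ be a node of type $j$ with no ancestor of that type, and condition on reaching $v$. The answer to each query of type $j$ has entropy at least $j2^{-j-1}$, given the earlier answers. By the chain rule, the expected sum of these entropies from $v$ onwards is at most $H(X^{(v)})$, which is $O(\Lambda(N/2^j))$ by Lemma~\ref{lem:entropy}. A path contains at most one such node $v$. So the expected number of queries of type $j$ is $O(A_j/j)$.

Cutting the tree off at six times its expected depth adds at most $1/6$ to the error. Yao's minimax principle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
We use the estimate $\sum_{j=1}^h2^j(1+h-j)/j=O(2^h/h)$. For $N\ge q^3$, Lemma~\ref{lem:randsim} and~\eqref{eq:Aj} then give $\R^*(q,N)=O(q^3\log(2N/q^3)/\log q)$.

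Let $N\le q^3$ and $L=\log(2q^3/N)$. If $N<q^2$, then $L^2\ge\log q$ and the bound follows from $\R^*\le N$. Otherwise put $j_0=\lceil\log(N/q)\rceil$, so that $\log q\le j_0\le j^*$. For $j\le j_0$, the first inequality in~\eqref{eq:Lambda} gives $A_j=O(2^jq(1+j_0-j))$. These types contribute $O(N/\log q)$ in total. There are $O(L)$ types with $j_0<j\le j^*$. For each of them, the second inequality in~\eqref{eq:Lambda} gives $A_j\le N\log(e(1+2^jq/N))=O(NL)$. They contribute $O(NL^2/\log q)$ in total.

For the lower bound, apply~\eqref{eq:small} with $a=1$ on a domain of size
\[
N'=\min\bigl\{N,\lfloor\kappa_2q^3/\log^{18}q\rfloor\bigr\},
\]
where $\kappa_2>0$ is a small constant. The resulting class has $\Q(\Cc)\le q$ and
\[
\R(\Cc)=\Omega(N'/\log N')=\Omega\bigl(\min\{N,q^3\}/\log^{19}q\bigr).
\]
If $N'$ is too small for~\eqref{eq:small} to apply, the claim follows from $\R^*(q,N)\ge1$.
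\end{proof}

\end{document}
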